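# Bounded Gains and Unbounded Losses: Stability-Regularized Cross-Validation for High-Dimensional Isotropic Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability-regularized cross-validation (SRCV), due to Cory-Wright and Gómez, adds an empirical stability penalty to the $k$-fold error and tunes its weight in an outer loop. For ridge regression in fixed dimension with two candidate penalties, they show that it helps at low signal-to-noise ratios (SNR). We study the regime $p/n\to\phi$, with isotropic Gaussian covariates and coefficients and a fine grid of per-observation ridge penalties. In this limit, no estimator improves on ordinary $k$-fold cross-validation by more than a fraction $(2k-1)^{-2}$, and the SNR threshold reverses. For large $k$ and a fine grid of weights, SRCV gains nothing if $\phi\le1/2$ or if the SNR is below an explicit threshold. Above the threshold, it reduces the regret from order $k^{-2}$ to $O(k^{-4})$. Its losses have no ceiling. At $\phi=1$, for every $k\ge4$, the weight grids of the original real-data experiments, and every sufficiently high SNR, the limiting test error of SRCV diverges as the smallest candidate penalty tends to zero. Its own error estimate stays small, and ordinary cross-validation remains nearly Bayes optimal.

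## 1. Introduction

Since Stone (1974) and Geisser (1975), cross-validation has been a standard way to choose hyperparameters. Its $k$-fold version (kCV) makes two kinds of error. First, its scores are noisy, so the winning candidate may merely be lucky. Second, its scores describe models trained on a fraction $1-1/k$ of the data, whereas the deployed model is trained on all of it.

Cory-Wright and Gómez (2025), henceforth CG, address the first problem. They penalize each candidate by its *empirical hypothesis stability*, the average change in its losses on the sample when a fold is deleted. An outer cross-validation loop chooses the weight of this penalty. The loop can choose weight zero, which suggests that the procedure should never be much worse than kCV.

CG analyze this procedure, SRCV, for Gaussian ridge regression with two candidate penalties, fixed dimension $p$, and a growing sample size $n$. They find that it helps below an SNR threshold and hurts above it, by an amount that vanishes as the SNR grows. However, their simulation has $n=p$, and their real-data gains are larger on average when $p>n$. Their analysis covers neither case. We therefore ask: *when $p$ is comparable to $n$, how much can SRCV gain, where does it gain, and how much can it lose?*

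We study these questions in the isotropic version of their model. The answers turn on one feature of the stability measure: most of the losses it compares are training losses. Two fits that nearly interpolate have nearly equal training losses, even if they predict very differently on new data. In high dimension, the stability penalty can thus favor *less* regularization. This can correct the training-size bias of kCV. It can also move the deployed model onto the peak of the double-descent curve.

### 1.1 Literature Review

Three lines of work are relevant: (i) stability as a selection criterion, (ii) proportional asymptotics for ridge regression, and (iii) the training-size bias of kCV.

Bousquet and Elisseeff (2002) bound test error using a population notion of hypothesis stability, and Lim and Yu (2016) use the stability of fitted values to select models. CG replace the population expectation by an average over the sample and tune its weight by nesting. We know of no earlier analysis of their procedure for ridge regression in the proportional regime.

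The limiting risk of ridge regression is known (Dicker 2016, Dobriban and Wager 2018), as is its divergence at $p=n$ when the penalty vanishes (Hastie et al. 2022). Covariances between ridge fits on overlapping subsamples appear in the study of ensembles (Du et al. 2023, Patil and Du 2023). We derive the version we need by the standard leave-one-out method (see, e.g., El Karoui et al. 2013). Our contribution begins with the limit of the stability measure and the selection rule it induces.

Burman (1989) studies and corrects the training-size bias of kCV. Zou et al. (2026) show that this bias has order $1/k$, up to logarithms, for smooth regularized estimators in high dimension. Zhu and Jiang (2027) determine when it must inflate the lasso penalty. Closest to our setting, Liu and Dobriban (2020) show that kCV inflates the ridge penalty by the factor $k/(k-1)$. Their rescaling removes this bias in our model, as does leave-one-out tuning (Hastie et al. 2022, Patil et al. 2021). Our $k^{-4}$ rate therefore describes SRCV itself and is not a new best rate for ridge tuning.

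### 1.2 Contributions and Structure

All results concern the model and grids of Section 2.1, with $n\to\infty$ first. We make three main contributions.

1. We compute the limit of the empirical hypothesis stability and reduce SRCV to a deterministic problem (Proposition 1 and Lemma 2).
2. We find the phase diagram for large $k$ and the leading constant of the regret (Theorem 4). The threshold points in the opposite direction to that of CG. For $\phi>1$ and a small weight, the reversal already occurs at every $k\ge4$ (Proposition 5).
3. We show that at $\phi=1$ and high SNR, SRCV can be worse than kCV by an arbitrarily large amount, for every $k\ge4$ (Theorem 6).

Section 2 derives the limit, and Section 3 compares the two procedures. The proofs are in the supplementary material.

## 2. The Proportional Limit of Stability-Regularized Cross-Validation

### 2.1 Setup

We observe $y_i=x_i^\top\beta+\varepsilon_i$ for $i\in[n]$, where

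$$x_i\sim\mathcal N(0,I_p),\qquad \beta\sim\mathcal N(0,I_p/n),\qquad \varepsilon_i\sim\mathcal N(0,s)$$

are independent. This is the isotropic model of CG after rescaling, and $r:=1/s$ is their SNR. The test error of a coefficient vector $b$ is $s+\|b-\beta\|^2$.

The sample is split into $k\ge3$ equal folds $\mathcal N_1,\dots,\mathcal N_k$. We fix $k$ and $s$, write $\delta:=1/k$, and let $n\to\infty$ with $p/n\to\phi\in(0,\infty)$. Following CG, the ridge penalty is proportional to the size of the training set:

$$\hat\beta_I(\kappa):=\arg\min_b\ |I|\kappa\|b\|^2+\sum_{i\in I}(y_i-x_i^\top b)^2 .$$

Let $\ell_i(I,\kappa):=(y_i-x_i^\top\hat\beta_I(\kappa))^2$. For a union $I$ of folds, the cross-validation error and the empirical hypothesis stability are

$$\mathrm{CV}_I(\kappa):=\frac1{|I|}\sum_{\mathcal N_j\subset I}\sum_{i\in\mathcal N_j}\ell_i(I\setminus\mathcal N_j,\kappa),$$

$$\hat\mu_I(\kappa):=\max_{\mathcal N_j\subset I}\frac1{|I|}\sum_{i\in I}\big|\ell_i(I\setminus\mathcal N_j,\kappa)-\ell_i(I,\kappa)\big|.$$

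Let $\hat\kappa_I(\lambda)$ minimize $\mathrm{CV}_I+\lambda\hat\mu_I$ over a grid $\Theta_n$. With $I_j:=[n]\setminus\mathcal N_j$, SRCV (Algorithm 1 of CG) chooses the weight $\hat\lambda$ in a grid $\Lambda_n\ni0$ that minimizes the *outer score*

$$\frac1n\sum_{j=1}^k\sum_{i\in\mathcal N_j}\ell_i\big(I_j,\hat\kappa_{I_j}(\lambda)\big).$$

It then fits the full sample at $\hat\kappa:=\hat\kappa_{[n]}(\hat\lambda)$. Ordinary kCV fits the full sample at $\hat\kappa_{[n]}(0)$. Ties may be broken arbitrarily.

The grids are finite deterministic subsets of compact sets $\Theta$ and $\Lambda$, to which they converge in Hausdorff distance. We assume throughout that

$$\Theta=[\kappa_-,\kappa_+],\qquad 0<\kappa_-\le s/2,\qquad \kappa_+\ge4s. \tag{1}$$

The set $\Lambda$ may be finite. As in CG, we take $\Lambda\subset[0,\infty)$, except in Theorem 4(iii). The results of this section do not use this sign restriction.

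### 2.2 The Limit of Empirical Hypothesis Stability

For a training fraction $t$, let $u_t=u_t(\kappa)\in(0,\min\{1,t/\phi\})$ be the unique solution of

$$\kappa=\frac{(1-u_t)w_t}{u_t},\qquad\text{where}\quad d_t:=\frac{\phi u_t}{t},\quad w_t:=1-d_t. \tag{2}$$

We write $\tau:=t-\delta$ for the fraction left after one more fold is deleted. Define

$$R_t:=\frac{s+\phi(1-u_t)^2}{1-u_td_t},\qquad T_t:=w_t^2R_t,\qquad C_t:=\frac{s+\phi(1-u_t)(1-u_\tau)}{1-u_\tau d_t}. \tag{3}$$

The first two quantities are the limiting test and training errors. Primes denote derivatives in $\kappa$. Differentiating (2) and (3) gives

$$u_t'=-\frac{u_t^2}{1-u_td_t},\qquad R_t'=(t\kappa-s)\,b_t,\qquad b_t:=\frac{2d_tu_t^2}{(1-u_td_t)^3}>0. \tag{4}$$

Thus $R_t$ decreases up to $\kappa=s/t$ and increases afterwards.

**Proposition 1.** *Let $I$ be a union of folds with $|I|=tn$. The following limits hold in probability, uniformly over $\kappa\in\Theta$. The test error of $\hat\beta_I(\kappa)$, and its average loss on any fold outside $I$, converge to $R_t(\kappa)$. If $t\ge2\delta$, then $\hat\mu_I(\kappa)$ converges to*

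$$\mu_t(\kappa):=\frac\delta t\,\mathbb E\big|V^2-w_t^2U^2\big|+\frac\tau t\,\mathbb E\big|w_\tau^2V^2-w_t^2U^2\big|, \tag{5}$$

*where $(U,V)$ is centered Gaussian with variances $R_t$ and $R_\tau$ and covariance $C_t$.*

The first term in (5) comes from the deleted fold, and the second from the observations used by both fits. The prediction error $U$ of the larger fit enters only through $w_tU$, and $w_t$ vanishes at interpolation.

### 2.3 Nesting in the Limit

For $t\in\{1-\delta,1\}$, let

$$\Phi_{t,\lambda}:=R_\tau+\lambda\mu_t,\qquad K_t(\lambda):=\arg\min_{\kappa\in\Theta}\Phi_{t,\lambda}(\kappa).$$

The inner selections have $t=1-\delta$, and the final selection has $t=1$. These criteria need not be convex, so we allow several minimizers. Call $(\lambda,\kappa)$ an *outcome* if $\lambda\in\Lambda$, $\kappa\in K_1(\lambda)$, and

$$\min_{K_{1-\delta}(\lambda)}R_{1-\delta}\ \le\ \max_{K_{1-\delta}(\tilde\lambda)}R_{1-\delta}\qquad\text{for every }\tilde\lambda\in\Lambda. \tag{6}$$

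**Lemma 2.** *The outcomes form a nonempty compact set, and the distance from $(\hat\lambda,\hat\kappa)$ to this set tends to zero in probability. The penalty selected by kCV converges in probability to $s/(1-\delta)$.*

Accordingly, we write

$$\mathcal R_{\rm Bayes}:=R_1(s),\qquad \mathcal R_{\rm kCV}:=R_1\big(s/(1-\delta)\big),\qquad \mathcal R_{\rm SRCV}:=R_1(\kappa),$$

where $(\lambda,\kappa)$ is an outcome. Every bound on $\mathcal R_{\rm SRCV}$ below holds for all outcomes. It therefore holds for the actual test error of SRCV, up to a term that tends to zero in probability.

## 3. Gains and Losses Relative to $k$-Fold Cross-Validation

### 3.1 A Ceiling on the Gain

We first record how much room kCV leaves for improvement. The result combines the penalty inflation found by Liu and Dobriban (2020) with a classical Kantorovich-type estimate (cf. Cleveland 1971).

**Proposition 3.** *The expected test error of every sequence of estimators has limit inferior at least $\mathcal R_{\rm Bayes}$. Moreover,*

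$$\mathcal R_{\rm kCV}-\mathcal R_{\rm Bayes}\le\frac{\mathcal R_{\rm kCV}-s}{(2k-1)^2}.$$

With five folds, no choice of second criterion can reduce the limiting test error by more than one part in $81$.

### 3.2 The Signal-to-Noise Threshold Reverses

Write $u:=u_1(s)$ and $d:=\phi u$, so that $r=u/[(1-u)(1-d)]$. Define

$$P:=3d-2ud^2-1,\qquad c:=\frac{\phi u^3s^2}{(1-ud)^3},$$

and, when $P\ne0$,

$$A:=-\frac{u(1-d)}{1-ud}+\frac{ud(1-2u+ud)}{2(1-ud)^2}+\frac{ud(3-d-6ud+4ud^2)}{P(1-ud)}. \tag{7}$$

For $\phi>1/2$, let $u^\dagger$ be the smallest positive root of $3\phi u-2\phi^2u^3=1$, and set

$$r^\dagger(\phi):=\frac{u^\dagger}{(1-u^\dagger)(1-\phi u^\dagger)}.$$

For example, $r^\dagger(1)=(1+\sqrt3)/3$. For $\phi\le1/2$, set $r^\dagger(\phi):=\infty$.

**Theorem 4.** *Fix $\phi$, $r$, $\Theta$, and $\Lambda$, and let $k\to\infty$ after $n\to\infty$. Then*

$$\mathcal R_{\rm kCV}-\mathcal R_{\rm Bayes}=(c+o(1))\,k^{-2},$$

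*and the following statements hold.*

*(i) If $r<r^\dagger(\phi)$ and $\Lambda\subset[0,\infty)$, then for all sufficiently large $k$, $\hat\lambda\to0$ in probability and $\mathcal R_{\rm SRCV}=\mathcal R_{\rm kCV}$.*

*(ii) If $r>r^\dagger(\phi)$ and $\Lambda\supset[0,\lambda_0]$ for some $\lambda_0>0$, then for all sufficiently large $k$, $\hat\lambda$ converges in probability to a weight $\lambda^\circ$. Moreover,*

$$\lambda^\circ=\frac{\pi\sqrt\phi\,u+o(1)}{2P\sqrt{k(1-ud)}},\qquad \mathcal R_{\rm SRCV}-\mathcal R_{\rm Bayes}=(cA^2+o(1))\,k^{-4}.$$

*(iii) If $r<r^\dagger(\phi)$ and negative weights are allowed, with $\Lambda\supset[-\lambda_0,0]$ for some $\lambda_0>0$, then the conclusions of (ii) hold.*

*For each $\phi$, the constant $A$ vanishes for at most finitely many $r$. Apart from these values, the order $k^{-4}$ is exact.*

The proof shows that the outer loop extrapolates, much as a jackknife does. It learns the weight that removes the training-size bias at sample size $n-n/k$, and reuses that weight at size $n$. The correction requires lowering the ridge penalty. A positive weight achieves this only where less regularization looks *more* stable, which is the region $P>0$. Elsewhere, part (iii) shows that the same gain is available by rewarding instability.

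The reversal does not require many folds.

**Proposition 5.**

*(i) For every $k\ge3$ and $\phi>0$, there is $r_1>0$ such that $\mathcal R_{\rm SRCV}=\mathcal R_{\rm kCV}$ whenever $r<r_1$ and $\Lambda\subset[0,\infty)$.*

*(ii) For every $k\ge4$ and $\phi>1$, there is $\lambda_0>0$ with the following property. If $\Lambda=\{0,\lambda_1\}$ with $0<\lambda_1\le\lambda_0$, then $\mathcal R_{\rm SRCV}<\mathcal R_{\rm kCV}$ for all sufficiently large $r$.*

These results are compatible with the theorem of CG, which fixes $p$ and allows two ridge penalties. They show that its qualitative conclusion does not extend to high dimension with a fine grid.

### 3.3 The Loss Is Unbounded

Extrapolation fails when the risk changes sharply between the last validated sample size and the deployed one. This happens at $p=n$.

**Theorem 6.** *Let $\phi=1$ and $k\ge4$. Suppose that the compact set $\Lambda\subset[0,k(k-1))$ contains zero and at least one weight in $(0,1]$. There is $r_0=r_0(k,\Lambda)$ such that, for every $r\ge r_0$ and every $\Theta$ satisfying (1),*

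$$\mathcal R_{\rm kCV}\le\frac2{\sqrt r},\qquad\text{whereas}\qquad \mathcal R_{\rm SRCV}\ge\frac1{32\,r\sqrt{\kappa_-}}.$$

*Nevertheless, with probability tending to one, the selected outer score is at most $2/k$ and the selected model has empirical hypothesis stability at most $2/k^2$.*

Both weight grids in the real-data experiments of CG satisfy the hypothesis. The threshold $r_0$ does not depend on $\kappa_-$. Hence, for a fixed $r\ge r_0$, extending the grid toward zero makes the test error of SRCV arbitrarily large, and eventually larger than the error $1+s$ of predicting zero. The limiting performance of kCV is unaffected.

Including zero among the weights therefore gives no guarantee relative to kCV, either additive or multiplicative. The outer score does not reveal the failure. This is consistent with the generalization bounds of CG, which assume bounded losses and contain an additional uniform-convergence term.

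The divergence depends on measuring stability in the sample. The population counterpart of $\mu_1$ is $\bar\mu:=\mathbb E|V^2-U^2|$, which is at least $R_1-R_{1-\delta}$. Let $\kappa$ minimize $R_{1-\delta}+\lambda\bar\mu$ with $\lambda\ge0$, and let $\kappa_0:=s/(1-\delta)$. Since $\kappa_0$ uniquely minimizes $R_{1-\delta}$, we have $\bar\mu(\kappa)\le\bar\mu(\kappa_0)$. Consequently,

$$R_1(\kappa)\le R_{1-\delta}(\kappa)+\bar\mu(\kappa)\le R_{1-\delta}(\kappa_0)+(1+\lambda)\bar\mu(\kappa_0),$$

and this bound does not depend on $\kappa_-$.

## 4. Conclusion

For isotropic Gaussian ridge regression in the proportional limit, SRCV can gain at most a fraction $(2k-1)^{-2}$ over kCV, and it can lose an arbitrary amount. Its limiting gains come from correcting training-size bias. For large $k$ and nonnegative weights, they occur above an SNR threshold and vanish below it.

Our analysis does not address finite-sample gains from reducing selection noise, correlated designs, or the boundary $r=r^\dagger(\phi)$. It uses the per-observation penalty scaling of CG. We have not quantified the threshold $r_0$ in Theorem 6, which may be large.

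---

# Supplementary Material

## A. Proofs for Section 2

### A.1 Proof of Proposition 1

We compute the conditional covariance of each pair of residuals given the design $X$, and then show that averages over the sample concentrate.

Fix $\kappa$ and unions of folds $J\subseteq I$ of sizes $\tau n$ and $tn$. In this proof we also allow $J=I$, in which case $\tau=t$. Let

$$S_I:=\frac1n\sum_{i\in I}x_ix_i^\top,\qquad \alpha_I:=t\kappa,\qquad G_I:=(S_I+\alpha_II_p)^{-1},$$

and define the same objects for $J$. By the Marchenko–Pastur (1967) theorem, $n^{-1}\operatorname{tr}G_I$ converges in probability to the positive root $g_t$ of $\alpha_Ig+tg/(1+g)=\phi$. By (2),

$$g_t=d_t/w_t,\qquad \alpha_Ig_t=\phi(1-u_t). \tag{8}$$

A superscript $(i)$ indicates that observation $i$ is removed, with $\alpha_I$ unchanged. Write $e_{I,i}:=y_i-x_i^\top\hat\beta_I$. The Sherman–Morrison formula gives

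$$G_Ix_i=\omega_{I,i}G_I^{(i)}x_i,\qquad e_{I,i}=\omega_{I,i}\big[\varepsilon_i+x_i^\top(\beta-\hat\beta_I^{(i)})\big], \tag{9}$$

where $\omega_{I,i}:=(1+x_i^\top G_I^{(i)}x_i/n)^{-1}$ for $i\in I$, and $\omega_{I,i}:=1$ otherwise.

We use two elementary facts. If $H$ is independent of $x_i$ and has bounded operator norm, then $n^{-1}(x_i^\top Hx_i-\operatorname{tr}H)\to0$ in $L^2$. Also, removing an observation changes each resolvent by a matrix of rank at most one and bounded norm, so it changes the normalized traces below by $O(1/n)$. In particular, $\omega_{I,i}\to1/(1+g_t)=w_t$ for $i\in I$.

*Step 1: a mixed trace.* Let $q_n:=n^{-1}\operatorname{tr}G_IG_J$. Take traces in $G_J=G_J(S_I+\alpha_II_p)G_I$, and apply (9) and exchangeability. This gives

$$g_\tau=q_n\big[\alpha_I+\tau w_tw_\tau+(t-\tau)w_t\big]+o_{\mathbb P}(1).$$

By (2), the bracket equals $(tw_t/u_t)(1-u_\tau d_t)$. Hence

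$$q_n\to\frac{g_tg_\tau}{\phi(1-u_\tau d_t)}. \tag{10}$$

*Step 2: residual covariances.* We have

$$\beta-\hat\beta_I=\alpha_IG_I\beta-\frac1nG_I\sum_{i\in I}x_i\varepsilon_i .$$

Given $X$, the cross-covariance matrix of $\beta-\hat\beta_I$ and $\beta-\hat\beta_J$ is therefore $H/n$, where

$$H=\alpha_I\alpha_JG_IG_J+sG_IS_JG_J=\alpha_J(\alpha_I-s)G_IG_J+sG_I .$$

By (8), (10), and the identity $(1+g_t)d_t=g_t$,

$$s+\frac{\operatorname{tr}H}n\ \to\ \frac{\phi(1-u_t)(1-u_\tau)}{1-u_\tau d_t}+s\left[1+g_t-\frac{g_t(1-u_\tau)}{1-u_\tau d_t}\right]=C_t. \tag{11}$$

When $J=I$, the left side is the conditional mean of the test error, and the limit is $R_t$.

Given $X$, the bracketed variables in (9) for $I$ and $J$ are jointly centered Gaussian. Their covariance is $s+x_i^\top H^{(i)}x_i/n$, which tends to $C_t$. Their variances similarly tend to $R_t$ and $R_\tau$. Thus the conditional covariance matrix of $(e_{I,i},e_{J,i})$ converges to that of $(w_tU,w_\tau V)$ for $i\in J$, and to that of $(w_tU,V)$ for $i\in I\setminus J$.

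These covariance matrices are bounded by a constant times $1+\|x_i\|^2/n$. Hence $\mathbb E[\,|e_{I,i}^2-e_{J,i}^2|\mid X]$ converges in $L^1$. By exchangeability within the two groups, the conditional mean of

$$F:=\frac1{|I|}\sum_{i\in I}|e_{I,i}^2-e_{J,i}^2|$$

converges to (5) when $\tau=t-\delta$. The same argument gives the conditional mean of each held-out average loss.

*Step 3: concentration.* The vector $\xi:=(\sqrt n\,\beta,\varepsilon/\sqrt s)$ is standard Gaussian, and $e_I=Q_I\xi$ for a matrix $Q_I$ determined by $X$ with $\|Q_I\|_{\rm op}=O_{\mathbb P}(1)$. Almost everywhere,

$$\|\nabla_\xi F\|\le\frac2{|I|}\big(\|Q_I\|_{\rm op}^2+\|Q_J\|_{\rm op}^2\big)\|\xi\|.$$

The Gaussian Poincaré inequality gives $\operatorname{Var}(F\mid X)=O_{\mathbb P}(1/n)$. The same bound applies to held-out average losses and test errors. Since $k$ is fixed, taking a maximum over folds preserves convergence.

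Finally, the vectors $e_I/\sqrt n$ and $\beta-\hat\beta_I$, and their derivatives in $\kappa$, have norm $O_{\mathbb P}(1)$ uniformly on $\Theta$. All the statistics therefore have $O_{\mathbb P}(1)$ Lipschitz constants, so convergence is uniform. ∎

### A.2 Proof of Lemma 2

Every subsequence has a further subsequence along which the limits in Proposition 1 hold almost surely. Fix a sample point at which they hold, and let $(\lambda,\kappa)$ be a limit point of $(\hat\lambda,\hat\kappa)$.

Given $\tilde\lambda\in\Lambda$, choose $\tilde\lambda_n\in\Lambda_n$ converging to it. Pass to a subsequence along which the $k$ inner selections at $\hat\lambda$ and at $\tilde\lambda_n$ also converge. The criteria converge uniformly and the grids become dense. Hence the limits lie in $K_{1-\delta}(\lambda)$ and $K_{1-\delta}(\tilde\lambda)$, respectively, and $\kappa\in K_1(\lambda)$.

Each outer score converges to the average of $R_{1-\delta}$ over the corresponding $k$ limits. The optimality of $\hat\lambda$ gives (6). Thus every limit point is an outcome, which proves nonemptiness and convergence.

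Each map $K_t$ has a closed graph, so the left side of (6) is lower semicontinuous in $\lambda$. The set of outcomes is therefore compact. The claim for kCV follows in the same way, because (4) gives $K_1(0)=\{s/(1-\delta)\}$. ∎

## B. Proofs for Section 3

### B.1 Preliminaries

Let $(Z_1,Z_2)$ be centered Gaussian with variances $v_1,v_2$ and covariance $v_{12}$. Applying the absolute product moment formula (Nabeya 1951) to $(Z_1-Z_2)(Z_1+Z_2)$ gives

$$\mathbb E|Z_1^2-Z_2^2|=\Psi\Big(v_1-v_2,\ 2\sqrt{v_1v_2-v_{12}^2}\Big),\qquad \Psi(x,y):=\frac2\pi\Big(y+x\arctan\frac xy\Big).$$

The function $\Psi$ is positively homogeneous of degree one, even in $x$, and analytic for $y>0$. For $x>0$ it equals $x+\frac2\pi\big(y-x\arctan(y/x)\big)$. It therefore extends analytically across $y=0$, where it is $x+O(y^3)$.

With $\Delta_t:=R_tR_\tau-C_t^2$, formula (5) becomes

$$\mu_t=\frac\delta t\Psi\big(R_\tau-T_t,\ 2w_t\sqrt{\Delta_t}\big)+\frac\tau t\Psi\big(T_t-T_\tau,\ 2w_tw_\tau\sqrt{\Delta_t}\big). \tag{12}$$

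Since $|v_1-v_2|\le\mathbb E|Z_1^2-Z_2^2|\le v_1+v_2$, we also have

$$\frac\delta t|R_\tau-T_t|+\frac\tau t|T_t-T_\tau|\ \le\ \mu_t\ \le\ \frac\delta tR_\tau+T_t+T_\tau. \tag{13}$$

The next lemma gives a condition under which the outer loop rejects every positive weight.

**Lemma 7.** *Let $\mathcal J:=\{\kappa\in\Theta:R_{1-\delta}(\kappa)\le R_{1-\delta}(s/(1-2\delta))\}$. If $\Lambda\subset[0,\infty)$ and $\mu_{1-\delta}'<0$ on $\mathcal J$, then the only outcome is $(0,s/(1-\delta))$.*

*Proof.* By (4), every $\kappa\in\mathcal J$ satisfies $\kappa\le s/(1-2\delta)<\kappa_+$ and $R_{1-2\delta}'(\kappa)\le0$. For $\lambda>0$, it follows that $\Phi_{1-\delta,\lambda}'<0$ on $\mathcal J$. Hence $K_{1-\delta}(\lambda)$ does not meet $\mathcal J$. Since $K_{1-\delta}(0)=\{s/(1-2\delta)\}$, condition (6) fails with $\tilde\lambda=0$. ∎

### B.2 Proof of Proposition 3

The posterior mean of $\beta$ is $\hat\beta_{[n]}(s)$, so this estimator minimizes expected test error. Let $z_1,\dots,z_p$ be the eigenvalues of $S_{[n]}$. The conditional mean test error at penalty $\kappa$ is

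$$s+\frac1n\sum_{j=1}^p\frac{\kappa^2+sz_j}{(z_j+\kappa)^2}.$$

This quantity is bounded and converges to $R_1(\kappa)$ by (11), which proves the first claim.

The ratio of a summand at $\kappa$ to the same summand at $s$ is

$$1+\frac{z_j(\kappa-s)^2}{s(z_j+\kappa)^2}\le1+\frac{(\kappa-s)^2}{4\kappa s}.$$

At $\kappa=sk/(k-1)$, the right side equals $(2k-1)^2/[(2k-1)^2-1]$. Summing over $j$ and taking limits proves the second claim. ∎

### B.3 Proof of Theorem 4

We expand the stability measure for small $\delta$, determine the sign of its slope, and then solve the inner and final first-order conditions. We treat $t$ and $\delta$ as continuous variables, and omit the subscript $t$ where no confusion can arise.

*Step 1: expansion of $\mu_t$.* Let

$$f(u,v;t):=\frac{s+\phi(1-u)(1-v)}{1-\phi uv/t}.$$

Then $R_t=f(u_t,u_t;t)$, $C_t=f(u_t,u_\tau;t)$, and $R_\tau=f(u_\tau,u_\tau;\tau)$. At $\delta=0$ we have $\Delta_t=0$. Since $f$ is symmetric in $u$ and $v$, the terms involving $\partial_\delta u_\tau$ cancel when we differentiate $\Delta_t$. This leaves

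$$\partial_\delta\Delta_t\big|_{\delta=0}=-R\,\partial_tf(u,u;t)=\frac{R^2ud}{t(1-ud)}>0.$$

Moreover, $T_t-T_\tau$ vanishes at $\delta=0$, while $R_\tau-T_t$ is positive there. By (12) and the properties of $\Psi$,

$$\mu_t(\kappa)=\sqrt\delta\,M(t,\kappa,\sqrt\delta),\qquad M(t,\kappa,0)=\frac{4\sqrt\phi}{\pi t}\,\frac{w^2Ru}{\sqrt{1-ud}},$$

where $M$ is analytic near $(1,s,0)$.

At $\kappa=s/t$ we have $R'=0$ and $R=s/w$. Writing $P_t:=3d_t-2u_td_t^2-1$ at this point, we obtain

$$\partial_u\log M=\frac1u\Big(\frac1{1-ud}-\frac{2d}w\Big)=-\frac{P_t}{uw(1-ud)}.$$

Combining this with (4) gives

$$\partial_\kappa M(t,s/t,0)=\frac{4\sqrt\phi}{\pi t}\,\frac{su^2P_t}{(1-ud)^{5/2}}. \tag{14}$$

*Step 2: the sign of $P=P_1$.* The map $u\mapsto r$ is an increasing bijection from $(0,\bar u)$ to $(0,\infty)$, where $\bar u:=\min\{1,1/\phi\}$. The polynomial $P(u)=3\phi u-2\phi^2u^3-1$ is strictly concave for $u>0$. It satisfies

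$$P(0)=-1,\qquad P(1)=(2\phi-1)(1-\phi),\qquad P(1/\phi)=2-2/\phi .$$

If $\phi\le1/2$, then $P$ increases on $(0,1)$ and is therefore negative there. If $\phi>1/2$ and $\phi\ne1$, then $P(\bar u)>0$. If $\phi=1$, then $P=(1-u)(2u^2+2u-1)$. In the last two cases, $P$ has exactly one root in $(0,\bar u)$ and changes from negative to positive there. Thus $P$ has the sign of $r-r^\dagger(\phi)$.

*Step 3: kCV and part (i).* By (4),

$$R_1(\kappa)-R_1(s)=(c+o(1))(\kappa/s-1)^2\qquad\text{as }\kappa\to s. \tag{15}$$

Taking $\kappa=s/(1-\delta)$ gives the regret of kCV.

As $\delta\to0$, the function $R_{1-\delta}$ converges uniformly to $R_1$ on $\Theta$, so the set $\mathcal J$ shrinks to $\{s\}$. If $P<0$, then (14) shows that $\mu_{1-\delta}'<0$ on $\mathcal J$ for all small $\delta$. Lemma 7 proves (i).

*Step 4: the selected weight.* Suppose that $P\ne0$. Define

$$B(t,\kappa,\eta):=\frac{b_{t-\eta^2}(\kappa)}{\partial_\kappa M(t,\kappa,\eta)},\qquad W(t,\eta):=\frac{B(t,s/t,\eta)}t .$$

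Near $(t,\kappa,\eta)=(1,s,0)$, these functions are analytic and have the sign of $P$. In that neighborhood, $\Phi_{t,\lambda}'(\kappa)=0$ is equivalent to

$$\lambda\sqrt\delta=(s-\tau\kappa)\,B(t,\kappa,\sqrt\delta). \tag{16}$$

The derivative of the right side in $\kappa$ is $-B(1,s,0)\ne0$ at the base point. The right side is therefore strictly monotone in $\kappa$ on a fixed smaller neighborhood.

Set $\lambda^\circ:=s\sqrt\delta\,W(1-\delta,\sqrt\delta)$. Under the hypotheses of (ii) or (iii), this weight belongs to $\Lambda$ for small $\delta$. By (13), $\mu_t$ is uniformly bounded on $\Theta$. Hence $\Phi_{t,\lambda^\circ}\to R_1$ uniformly for both $t\in\{1-\delta,1\}$, and both sets $K_t(\lambda^\circ)$ shrink to the interior point $s$. Their elements satisfy (16).

For $t=1-\delta$ and $\lambda=\lambda^\circ$, the unique nearby solution of (16) is $\kappa=s/(1-\delta)$. So $K_{1-\delta}(\lambda^\circ)$ consists of the unique global minimizer of $R_{1-\delta}$. By (6), every outcome $(\lambda,\kappa)$ must then have $s/(1-\delta)\in K_{1-\delta}(\lambda)$. Equation (16) forces $\lambda=\lambda^\circ$.

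From (4) and (14),

$$W(t,0)=\frac{\pi d}{2\sqrt\phi\,s\,P_t\sqrt{1-ud}}, \tag{17}$$

which gives the stated formula for $\lambda^\circ$.

*Step 5: the final penalty.* For $\kappa\in K_1(\lambda^\circ)$, equation (16) reads

$$s-(1-\delta)\kappa=s\delta\,\frac{W(1-\delta,\sqrt\delta)}{B(1,\kappa,\sqrt\delta)}.$$

The fraction tends to one, so $\kappa=s+o(\delta)$. Its denominator is then $W(1,\sqrt\delta)(1+o(\delta))$. The fraction therefore equals $1-\tilde A\delta+o(\delta)$, where $\tilde A:=\partial_t\log|W(t,0)|$ at $t=1$. It follows that

$$\kappa=s\big(1+\tilde A\delta^2+o(\delta^2)\big). \tag{18}$$

To compute $\tilde A$, differentiate the relation $s=(1-u)(t/u-\phi)$ in $t$. Denoting derivatives at $t=1$ by dots, we find

$$\dot u=\frac{u(1-u)}{1-ud},\qquad \dot d=-\frac{ud(1-d)}{1-ud},$$

$$\dot ud+u\dot d=\frac{ud(1-2u+ud)}{1-ud},\qquad \dot P=-\frac{ud(3-d-6ud+4ud^2)}{1-ud}.$$

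The logarithmic derivative of (17) is thus exactly (7), so $\tilde A=A$. Substituting (18) into (15) proves (ii) and (iii).

For fixed $\phi$, the constant $A$ is a rational function of $u$, and $A=-u+O(u^2)$ as $u\to0$. It therefore has finitely many zeros. ∎

### B.4 Selection at Low Noise

The next lemma locates the global minimizers of the criterion as $s\to0$. Its conclusions are uniform in $\Theta$, which is why $r_0$ in Theorem 6 does not depend on $\kappa_-$.

**Lemma 8.** *Let $k\ge4$, $t\in\{1-\delta,1\}$, $\phi\ge t$, and $0<L<t\tau/[\delta(\phi-\tau)]$. The following limits hold as $s\to0$, uniformly over $\lambda\in[0,L]$, over $\Theta$ satisfying (1), and over $\kappa\in K_t(\lambda)$.*

*(a) We have $\kappa\to0$.*

*(b) Suppose that $\phi>t$, and write $a_t:=t^2/(\phi-t)$. There is a constant $D=D(\phi,t,\delta)$ with $0<tD\le(\tau-\delta)a_t+\tau a_\tau$ for which the following holds. Define $x_t(\lambda)$ by*

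$$\frac1{x_t(\lambda)}:=\tau+\frac{\lambda}{1+\lambda\delta/t}\cdot\frac{D(\phi-\tau)^3}{\phi\tau^2}. \tag{19}$$

*If $x_t(L)\ge1$, then $\kappa/s\to x_t(\lambda)$.*

*Proof.* Put $\rho:=\lambda\delta/t$.

(a) Since $\tau\ge\delta$, the lower bound in (13) and the triangle inequality give

$$\mu_t\ge\frac\delta t(R_\tau-T_\tau)=\frac\delta t(1-w_\tau^2)R_\tau .$$

Let $R^0\le R_\tau$ be the value of $R_\tau$ at $s=0$. Using $\phi u_\tau=\tau d_\tau$, we have

$$R^0=\frac{\phi(1-u_\tau)^2}{1-u_\tau d_\tau}=\phi-\tau+\frac{\tau w_\tau^2}{1-u_\tau d_\tau}.$$

The first expression shows that $R^0\le\phi/(1-u_\tau d_\tau)$. Therefore

$$\Phi_{t,\lambda}\ge(1+\rho)R^0-\rho w_\tau^2R^0\ge(1+\rho)(\phi-\tau)+\frac{\tau-\rho(\phi-\tau)}{1-u_\tau d_\tau}\,w_\tau^2. \tag{20}$$

By the choice of $L$, the coefficient of $w_\tau^2$ is bounded below by a positive constant.

Now evaluate the criterion at the point $s\in\Theta$. As $s\to0$, we have $R_\tau(s)\to\phi-\tau$ and $T_\tau(s)\to0$. We also have $T_t(s)\to0$. This is immediate when $\phi>t$. When $\phi=t$, it follows from $T_t=w_t(s+\phi w_t^2)/(2-w_t)$. By (13),

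$$\Phi_{t,\lambda}(s)\le(1+\rho)(\phi-\tau)+o(1).$$

Comparing with (20) shows that $w_\tau(\kappa)\to0$ at every minimizer. The function $w_\tau$ is positive, increasing, and independent of $s$, so $\kappa\to0$.

(b) Since $\phi>t$, the functions $u_t$ and $u_\tau$ extend analytically to $\kappa=0$. We have $u_t(0)=t/\phi$ and $w_t=t\kappa/(\phi-t)+O(\kappa^2)$, and similarly for $\tau$. At $(\kappa,s)=(0,0)$,

$$R_t=C_t=\phi-t,\qquad R_\tau=\phi-\tau,\qquad \Delta_t=\delta(\phi-t)>0,$$

while $T_t/\kappa^2=a_t$ and $T_\tau/\kappa^2=a_\tau$.

The first $\Psi$ in (12) is therefore $R_\tau-T_t$ plus $\kappa^3$ times an analytic function. The second is $\kappa^2$ times an analytic function whose value $\psi$ at the origin lies in $[a_t-a_\tau,\,a_t+a_\tau]$. Thus

$$\mu_t=\frac\delta tR_\tau+\kappa^2\mathcal D(\kappa,s),$$

where $\mathcal D$ is analytic and $D:=\mathcal D(0,0)$ satisfies $tD=\tau\psi-\delta a_t$. The upper bound on $tD$ follows. For the lower bound, use $a_\tau<\tau^2/(\phi-t)$ and $t\ge3\delta$:

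$$tD>\frac{\tau(t^2-\tau^2)-\delta t^2}{\phi-t}=\frac{\delta(t^2-3t\delta+\delta^2)}{\phi-t}>0.$$

By (4), $b_\tau(0)=2\phi\tau^2/(\phi-\tau)^3$. Hence, as $(\kappa,s)\to(0,0)$,

$$\Phi_{t,\lambda}'(\kappa)=(1+\rho)\,b_\tau(\kappa)\Big[\kappa\Big(\frac1{x_t(\lambda)}+o(1)\Big)-s\Big].$$

By (a), this formula applies at every minimizer. Since $x_t$ is decreasing, we have $1\le x_t(\lambda)\le1/\tau\le2$. The derivative would then be negative at a minimizer $\kappa_-\le s/2$, and positive at a minimizer $\kappa_+\ge4s$. Both are impossible. Every minimizer is therefore stationary, and $\kappa/s\to x_t(\lambda)$. ∎

### B.5 Proof of Proposition 5

(i) Take $t=1-\delta$ and write $\kappa=x/r$ with $x\in[1/2,3]$. Equation (2) becomes $u_t=(r/x)(1-u_t)w_t$. Thus $u_t$ and $u_\tau$ are analytic in $(r,x)$ near $r=0$, and both equal $r/x+O(r^2)$. Expanding (3) gives

$$R_t=\frac1r+\phi+r\phi\Big[\frac{(1/x-t)^2}t-t\Big]+O(r^2),\qquad T_t=\frac1r+\phi-\frac{2\phi}{tx}+O(r), \tag{21}$$

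and likewise for $\tau$.

Let $N(u,v):=1+r\phi(1-u)(1-v)$. The numerators of $rR_t$, $rR_\tau$, and $rC_t$ satisfy

$$N(u_t,u_t)N(u_\tau,u_\tau)-N(u_t,u_\tau)^2=r\phi(u_t-u_\tau)^2=O(r^5).$$

Expanding the denominators then gives $r^2\Delta_t=\phi r^2x^{-2}(1/\tau-1/t)+O(r^3)$.

The three quantities $R_\tau-T_t$, $T_t-T_\tau$, and $\sqrt{\Delta_t}$ therefore extend analytically to $r=0$. Their values there are, respectively,

$$\frac{2\phi}{tx},\qquad \frac{2\phi\delta}{t\tau x},\qquad \frac1x\sqrt{\frac{\phi\delta}{t\tau}}.$$

By (12) and homogeneity, $\mu_t(x/r)$ converges in $C^1[1/2,3]$ to a positive multiple of $1/x$. Hence $\mu_t'<0$ on $[s/2,3s]$ for small $r$.

By (21), $R_t(s/2)>R_t(s/\tau)$ for small $r$, because $(2-t)^2>\delta^2$. Together with (4), this gives $\mathcal J\subset[s/2,3s]$. Lemma 7 completes the proof of (i).

(ii) By (19), we can choose $\lambda_0$ so small that, for both $t\in\{1-\delta,1\}$, Lemma 8 applies with $L=\lambda_0$ and $x_t(\lambda)\in(1/t,1/\tau)$ for $0<\lambda\le\lambda_0$. For small $s$, we then have $K_t(\lambda_1)\subset(s/t,s/\tau)$. The function $R_t$ is strictly increasing on this interval.

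For $t=1-\delta$, this shows that weight zero violates (6). For $t=1$, it shows that $R_1(\kappa)<R_1(s/(1-\delta))$ for every $\kappa\in K_1(\lambda_1)$. ∎

### B.6 Proof of Theorem 6

We first show that the outer loop selects a weight bounded away from zero. We then show that such a weight drives the final penalty to the bottom of $\Theta$, up to a constant factor. All estimates are for $s\to0$ and are uniform over $\Theta$ satisfying (1).

*Step 1: the weight stays positive.* Take $t=1-\delta$, so that $\tau=1-2\delta$. The upper limit on $L$ in Lemma 8 is $(k-1)(k-2)/2\ge3$, so we may take $L=1$.

Here $a_t=t^2/\delta$ and $a_\tau=\tau^2/(2\delta)$. Since $(\tau-\delta)t=\tau^2-\delta^2\le\tau^2$, Lemma 8(b) gives $tD\le\tau^2(t+\tau/2)/\delta$. Substituting into (19) and using $1+\delta/t=1/t$, we obtain

$$\frac1{x_t(1)}-\tau=\frac{8\delta^3\,tD}{\tau^2}\le4\delta^2(3-4\delta)\le2\delta.$$

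The last inequality holds because $\delta\le1/4$. Thus $x_t(1)\ge1$, and Lemma 8(b) applies.

Fix $\lambda_1\in\Lambda\cap(0,1]$. Then $x_t(\lambda_1)\in[1,1/\tau)$. Since $1/t-1<1/\tau-1/t$, it follows that

$$|x_t(\lambda_1)-1/t|<1/\tau-1/t=x_t(0)-1/t.$$

By continuity, there is $\lambda_*\in(0,\lambda_1)$ with $x_t(\lambda_*)-1/t>|x_t(\lambda_1)-1/t|$. It depends only on $k$ and $\lambda_1$.

Integrating (4) gives

$$\frac{R_t(sx)-R_t(s/t)}{s^2}\to\frac{t\,b_t(0)}2\,(x-1/t)^2,$$

locally uniformly in $x$, where $0<b_t(0)<\infty$. Since $x_t$ is decreasing, every $\lambda\le\lambda_*$ violates (6) with $\tilde\lambda=\lambda_1$ once $s$ is small. Hence every outcome $(\lambda,\bar\kappa)$ has $\lambda>\lambda_*$.

*Step 2: the final criterion near interpolation.* Now take $t=1$, so that $\tau=1-\delta$. The upper limit on $L$ in Lemma 8 is $k(k-1)$, which exceeds $\max\Lambda$. Part (a) gives $\bar\kappa\to0$.

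Write $w:=w_1$. Since $\phi=t=1$, we have $u_1=d_1=1-w$, and therefore

$$\kappa=\frac{w^2}{1-w},\qquad R_1=\frac{s+w^2}{w(2-w)},\qquad T_1=\frac{w(s+w^2)}{2-w}. \tag{22}$$

On $[\kappa_-,\bar\kappa]$, we have $T_\tau=O(\kappa^2)=O(w^4)$, while $T_1\ge w^3/2$. Thus $T_\tau\le T_1/4$ on this interval for small $s$. By (13), $\mu_1\ge\delta R_\tau+(1-2\delta)T_1-T_\tau$. Since $1-2\delta\ge1/2$, we conclude that

$$\delta R_\tau+\tfrac14T_1\le\mu_1\le\delta R_\tau+2T_1\qquad\text{on }[\kappa_-,\bar\kappa]. \tag{23}$$

The function $b_\tau$ is bounded near zero, and $R_\tau$ increases beyond $s/\tau\le2s$. Hence (4) gives, with constants $c_1,c_2$ depending only on $k$,

$$R_\tau(\kappa_-)-R_\tau(\bar\kappa)\le c_1s\min\{\bar\kappa,2s\}\le c_1s\sqrt{2s\bar\kappa}\le c_2\sqrt s\,T_1(\bar\kappa). \tag{24}$$

The last step uses $T_1\ge sw/2$ and $\kappa\le2w^2$ for small $\kappa$.

*Step 3: the test error.* Since $\bar\kappa$ minimizes $\Phi_{1,\lambda}$, inequalities (23) and (24) give

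$$0\ge\Phi_{1,\lambda}(\bar\kappa)-\Phi_{1,\lambda}(\kappa_-)\ge\Big[\frac\lambda4-(1+\lambda\delta)c_2\sqrt s\Big]T_1(\bar\kappa)-2\lambda T_1(\kappa_-).$$

Because $\lambda>\lambda_*$, the bracket is at least $\lambda/8$ for small $s$. Therefore $T_1(\bar\kappa)\le16\,T_1(\kappa_-)$.

By (22), the ratio $T_1/w$ increases with $\kappa$, and $w\le\sqrt\kappa$. It follows that $w(\bar\kappa)\le16\,w(\kappa_-)\le16\sqrt{\kappa_-}$. Consequently,

$$\mathcal R_{\rm SRCV}=R_1(\bar\kappa)\ge\frac s{2w(\bar\kappa)}\ge\frac1{32\,r\sqrt{\kappa_-}}.$$

*Step 4: the remaining bounds.* By (22), $\mathcal R_{\rm Bayes}=(1+o(1))\sqrt s$. Proposition 3 gives $\mathcal R_{\rm kCV}\le\frac{49}{48}\mathcal R_{\rm Bayes}$, which is at most $2\sqrt s$ for small $s$.

The selected outer score is at most the score at weight zero. As $n\to\infty$, that score converges to $R_{1-\delta}(s/(1-2\delta))$, which tends to $\delta$ as $s\to0$. Finally, (22) and (23) give $\mu_1(\bar\kappa)\to\delta^2$. For small $s$, these limits are strictly below $2\delta$ and $2\delta^2$, respectively. Proposition 1 and Lemma 2 give the last two claims. ∎
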